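\documentclass[]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assume}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\bo}{\beta^\circ}

\title{Exponential Lasso without localization: exact thresholds for the global minimizer and for uniqueness of the stationary point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Exponential Lasso combines an $\ell_1$ penalty with a bounded, redescending loss. The error bound stated for it by Mai (2025) assumes that the global minimizer already lies near the true parameter. Other analyses of this objective also localize it or add a norm constraint. We show that Mai's bound needs an additional condition on the noise, and we then determine when localization can be removed. For sub-Gaussian designs with bounded marginal densities, the global minimizer attains the minimax rate $\sqrt{s\log(ep/s)/n}$ when the $\ell_1$ norm of the signal is below an explicit threshold, and collapses towards zero above it. For Gaussian designs we find a second threshold, given by the noiseless Lasso path. Below it, the objective has exactly one stationary point in all of $\R^p$, and the Majorization--Minimization (MM) algorithm converges to that point from every initialization. Above it, a distant local minimizer exists. Both thresholds have exact leading constants. These results require only $n\gtrsim s\log p$ and no moments of the noise.
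\end{abstract}

\section{Introduction}

The Lasso \cite{tib} estimates an $s$-sparse vector $\beta^*\in\R^p$ from $n\ll p$ observations, but a few large errors can ruin a fit based on the squared loss. One remedy is a convex Lipschitz loss. The Huber Lasso, for instance, has error of order $\sqrt{s\log p/n}$ without any moment condition \cite{dorsi}. A second remedy is a bounded loss, which discards large residuals altogether. Bounded losses can succeed where every convex M-estimator fails \cite{cs}, but they make the objective nonconvex.

The Exponential Lasso of Mai \cite{mai} is of the second kind. It minimizes
\[
\frac1n\sum_{i=1}^n\frac1\tau\Big[1-\exp\Big(-\frac{\tau(y_i-x_i^\top\beta)^2}{2}\Big)\Big]+\lambda\|\beta\|_1
\]
over $\R^p$; see \cite{wang} for an earlier use of this loss in variable selection. The main theorem of \cite{mai} gives the rate $\sqrt{s\log p/n}$ for any global minimizer that lies within a distance $r$ of $\beta^*$. It does not show that such a minimizer exists. With the suggested radius $r\asymp s^{-1/2}$, the conclusion improves on the hypothesis only when $n\gtrsim s^2\log p$. The theorem also does not cover the stationary points that the MM algorithm computes.

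Related work has similar restrictions. Loh \cite{loh} treats stationary points in a neighbourhood of $\beta^*$ under an $\ell_1$ side constraint. Mei, Bai and Montanari \cite{mbm} analyze nonconvex landscapes inside a Euclidean ball of fixed radius. The result closest to ours is that of Zhang, Mei, Shi and Xu \cite[Theorem~3]{zmsx}, which covers the present loss and penalty. It imposes the constraint $\|\beta\|_2\le r$ for a constant $r\ge3\|\beta^*\|_2$, and gives a unique stationary point when $n\gtrsim s\log^2p$. For $p\ll n$ and no penalty, Hammouda, Ndaoud and Seghouane \cite{hns} reach a good solution from a least absolute deviation start.

In this work we study the objective as it is defined, on the whole of $\R^p$. The outcome is governed by the size of the signal. To describe it, take standard Gaussian covariates and nonzero coefficients of equal magnitude. Put $\rho=\lambda\sqrt{\tau s}$, which is of order $\sqrt{s\log p/n}$ for the usual $\lambda$, and $g=\E e^{-\tau\eps^2/2}$, where $\eps$ is the noise. Up to factors that tend to one as $\rho\to0$, there are three regimes.
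\begin{center}
\begin{tabular}{l|l|l}
\hline\hline
$\sqrt\tau\|\beta^*\|_2$ & global minimizer & other stationary points\\
\hline
below $\rho^{-1/2}$ & unique and accurate & none\\
between $\rho^{-1/2}$ and $g/\rho$ & unique and accurate & a distant local minimizer\\
above $g/\rho$ & collapses towards $0$ & an accurate local minimizer\\
\hline\hline
\end{tabular}
\end{center}
Thus uniqueness needs no constraint, holds for $n\gtrsim s\log p$, and persists up to signals of size $(n/(s\log p))^{1/4}$. We identify both boundaries for every sparse signal and every well-conditioned covariance. For the fixed designs of \cite{mai}, we remove localization under a condition on the signal whose order cannot be improved. Some change to the noise assumption of \cite{mai} is unavoidable, because its main theorem is false as stated.

Section~\ref{sc_model} gives the model, the counterexample and the statistical guarantees. Section~\ref{sc_alg} treats the MM algorithm, and Section~\ref{sc_conc} discusses the limits of the results. All proofs are in Appendix~\ref{sc_proofs}.

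\section{Model and method}\label{sc_model}

\subsection{Robust Lasso with exponential-type loss}

We observe $y_i=x_i^\top\beta^*+\eps_i$ for $i=1,\dots,n$. The errors are i.i.d.\ copies of $\eps$ and are independent of the design matrix $X$. For $\tau,\lambda>0$, let
\[
\ell_\tau(r)=\frac{1-e^{-\tau r^2/2}}{\tau},\qquad
L(\beta)=\frac1n\sum_{i=1}^n\ell_\tau(y_i-x_i^\top\beta),\qquad
F(\beta)=L(\beta)+\lambda\|\beta\|_1 .
\]
The Exponential Lasso is any global minimizer of $F$. A point $\beta$ is \emph{stationary} if $0\in\nabla L(\beta)+\lambda\,\partial\|\beta\|_1$. Every local minimizer is stationary.

\subsection{Curvature of the loss}

The noise enters through
\[
g=\E e^{-\tau\eps^2/2},\qquad
m=m_\tau=\E\big[(1-\tau\eps^2)e^{-\tau\eps^2/2}\big],\qquad
\mu=\inf_{u\ne0}\frac{\E\ell_\tau(\eps-u)-\E\ell_\tau(\eps)}{\ell_\tau(u)} .
\]
Here $m$ is the curvature of $u\mapsto\E\ell_\tau(\eps-u)$ at zero, and $\mu$ is its global counterpart. They satisfy $\mu\le m\le g\le1$.

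Theorem~1 of \cite{mai} assumes only that $\eps$ is symmetric and that $\mathbb P(|\eps|\le c)>0$ for some $c<\tau^{-1/2}$. Its proof drops the observations with large errors. These have negative curvature, and they can make $m$ negative.

\begin{proposition}\label{pr_counter}
There is a sequence of models satisfying all assumptions of \cite[Theorem~1]{mai} for which the bound in that theorem tends to zero and the following holds. With probability tending to one, every global minimizer $\widehat\beta$ satisfies $c_*\le\|\widehat\beta-\beta^*\|_2\le r$. Here $r$ is the localization radius of that theorem and $c_*>0$ is fixed.
\end{proposition}

\subsection{Statistical guarantee}

\begin{assume}[Design and sparsity]\label{as_design}
The support $S$ of $\beta^*$ has size $s$, with $1\le s<n<p$. We consider two types of design.
\begin{itemize}
\item[(a)] The rows are fixed, $\|x_i\|_\infty\le K$, and $n^{-1}\|Xv\|_2^2\ge\phi\|v\|_2^2$ whenever $\|v_{S^c}\|_1\le3\|v_S\|_1$, where $\phi>0$.
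\item[(b)] The rows are i.i.d.\ copies of a centered vector $x$ with covariance $\Sigma$. Write $\|v\|_\Sigma^2=v^\top\Sigma v$. For some $\kappa\ge1$ and every unit vector $v$, we have $\|v\|_\Sigma\ge1/\kappa$, $\E\exp((x^\top v)^2/\kappa^2)\le2$, and $x^\top v$ has a density bounded by $\kappa$.
\end{itemize}
\end{assume}

Part (a) is the assumption of \cite{mai}. Part (b) covers well-conditioned Gaussian designs and the uniform distribution on $[-1,1]^p$.

\begin{assume}[Noise]\label{as_noise}
Each result specifies which of the following conditions it uses.
\begin{itemize}
\item[(i)] $\mu>0$.
\item[(ii)] $m_{\tau'}>0$ for all $0<\tau'\le\tau$.
\end{itemize}
\end{assume}

\paragraph{Discussion on noise assumptions.}
Neither condition involves moments. The next result shows that both hold at every $\tau$ for Gaussian, Student and Cauchy errors and their centered mixtures. It also shows that every symmetric law satisfies both once $\tau$ is small enough.

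\begin{proposition}\label{pr_noise}
If $\eps$ is symmetric and unimodal, then $\mu=m>0$ for every $\tau$. If $\eps$ has any law with $\mathbb P(|\eps|\le\frac12\tau^{-1/2})\ge\frac23$, then $m_{\tau'}\ge\frac1{10}$ for all $\tau'\le\tau$. If this law is also symmetric, then $\mu\ge\frac1{10}$.
\end{proposition}

Fix $\delta\in(0,1)$. We begin with the design of \cite{mai}.

\begin{theorem}[Fixed design]\label{th_fixed}
Let Assumptions~\ref{as_design}(a) and \ref{as_noise}(i) hold. Suppose that, for a large absolute constant $A$,
\[
\lambda\ge AK\sqrt{\frac{\log(2p/\delta)}{\tau n}}
\qquad\text{and}\qquad
\tau\lambda\|\beta^*\|_1\le\frac{\mu\phi}{100K^2s}.
\]
Then, with probability at least $1-\delta$, every global minimizer satisfies
\[
\|\widehat\beta-\beta^*\|_2\le\frac{5\lambda\sqrt s}{\mu\phi},\qquad
\|\widehat\beta-\beta^*\|_1\le\frac{20\lambda s}{\mu\phi}.
\]
\end{theorem}

\noindent\emph{Remark.} The order $1/s$ cannot be improved over this class of designs. Let $s$ be a power of two that divides $n$. Fill the first $s$ columns of $X$ with stacked copies of a Hadamard matrix whose first row is constant, and fill the other columns with random signs. If $n$ exceeds a large multiple of $s^2\log p$, then with high probability the off-diagonal entries of $X^\top X/n$ are at most $1/(32s)$ in size. This gives $K=1$ and $\phi=1/2$. Take $\eps=0$, and take $\beta^*$ constant on the first $s$ coordinates. Only $n/s$ responses are nonzero, so $F(0)\le1/(\tau s)$. Hence $\|\widehat\beta\|_1\le\|\beta^*\|_1/2$ as soon as $\tau\lambda\|\beta^*\|_1\ge2/s$.

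\medskip
For random designs the factor $1/s$ disappears and the boundary can be located exactly. Define
\[
\rho=\lambda\sqrt{\tau s},\qquad
\lambda_k=\sqrt{\frac{\log(ep/k)+k^{-1}\log(2/\delta)}{\tau n}} .
\]
From now on $A,C,c,c_0$ are positive constants that depend only on $\kappa$. For $\zeta\in(0,1)$, the constants $c_\zeta,C_\zeta$ may also depend on $\zeta$ and on the law of $\sqrt\tau\eps$. No constant depends on $n$, $p$, $s$, $\delta$ or $\beta^*$. Theorems~\ref{th_global} and \ref{th_unique} are the main results.

\begin{theorem}[Exact threshold for the global minimizer]\label{th_global}
Let Assumption~\ref{as_design}(b) hold, with $m>0$, $\lambda\ge A\lambda_s$ and $\rho\le cm^3$. The following statements hold with probability at least $1-\delta$.
\begin{itemize}
\item[(a)] The ball $\|\beta-\beta^*\|_\Sigma\le c_0m/\sqrt\tau$ contains exactly one stationary point $\bo$. It is a local minimizer, and
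\[
\|\bo\|_0\le Cs,\qquad
\|\bo-\beta^*\|_2\le\frac{C\lambda\sqrt s}{m},\qquad
\|\bo-\beta^*\|_1\le\frac{C\lambda s}{m}.
\]
\end{itemize}
Suppose also that $\rho\le c_\zeta$, and that either Assumption~\ref{as_noise}(i) holds, or the design is Gaussian and Assumption~\ref{as_noise}(ii) holds.
\begin{itemize}
\item[(b)] If $\tau\lambda\|\beta^*\|_1\le(1-\zeta)g$, then $\bo$ is the unique global minimizer of $F$.
\item[(c)] If $\tau\lambda\|\beta^*\|_1\ge(1+\zeta)g$, then every global minimizer satisfies $\|\widehat\beta\|_1\le\zeta\|\beta^*\|_1$.
\end{itemize}
\end{theorem}

For $\lambda=A\lambda_s$, the conditions on $\rho$ amount to $n\gtrsim s\log(ep/s)+\log(2/\delta)$, and part (b) gives
\[
\|\widehat\beta-\beta^*\|_2\le\frac{C}{m\sqrt\tau}\sqrt{\frac{s\log(ep/s)+\log(2/\delta)}{n}} .
\]
The rate $\sqrt{s\log(ep/s)/(\tau n)}$ is minimax already for Gaussian noise of variance $1/\tau$ \cite{blt}. The corresponding numerator in \cite{mai} is $s\log(2p/\delta)$.

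The second threshold involves the noiseless Lasso path. For $t>0$, let
\begin{equation}\label{eq_gamma}
b_t=\arg\min_b\Big\{\tfrac12\|b-\beta^*\|_\Sigma^2+t\|b\|_1\Big\},\qquad
R_t=\|b_t-\beta^*\|_\Sigma,\qquad
\Gamma=\sup_{t>0}\frac{R_t^3}{t}.
\end{equation}
We have $R_t\le\min(\|\beta^*\|_\Sigma,\kappa t\sqrt s)$, and hence $\Gamma\le\kappa\sqrt s\,\|\beta^*\|_\Sigma^2$. If $\Sigma=I$, then $R_t^2=\sum_j\min(|\beta_j^*|,t)^2$. If, in addition, the nonzero coefficients have equal magnitude, then $\Gamma=\sqrt s\,\|\beta^*\|_2^2$.

\begin{theorem}[Exact threshold for uniqueness]\label{th_unique}
Let Assumption~\ref{as_design}(b) hold with $x\sim N(0,\Sigma)$, and let Assumption~\ref{as_noise}(ii) hold. Suppose that $\lambda\ge A\lambda_1$ and $\rho\le c_\zeta$. The following statements hold with probability at least $1-\delta$.
\begin{itemize}
\item[(a)] Every stationary point is $Cs$-sparse. Every stationary point other than $\bo$ satisfies $\|\beta-\beta^*\|_\Sigma\ge c_\zeta(\tau\rho)^{-1/2}$.
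\item[(b)] If $\tau^{3/2}\lambda\Gamma\le1-\zeta$, then $\bo$ is the only stationary point of $F$ in $\R^p$.
\item[(c)] If $\tau^{3/2}\lambda\Gamma\ge1+\zeta$, then $F$ has a local minimizer other than $\bo$.
\end{itemize}
\end{theorem}

The noise in Theorem~\ref{th_unique} need not be symmetric. The exact constant relies on the Gaussian design, but uniqueness up to $\sqrt\tau\|\beta^*\|_2\asymp\rho^{-1/2}$ holds more widely.

\begin{theorem}[Smooth designs]\label{th_smooth}
Let Assumption~\ref{as_design}(b) hold, and let $\eps$ be symmetric and unimodal. Suppose that, for all unit vectors $v$ and $w$, the density $f_w$ of $x^\top w$ is at least $1/\kappa$ on $[-1/\kappa,1/\kappa]$, and the function $q_{v,w}(t)=\E[x^\top v\mid x^\top w=t]f_w(t)$ is $\kappa$-Lipschitz. There are $A',c'>0$, depending only on $\kappa$ and $m$, such that if
\[
\lambda\ge A'\lambda_1\qquad\text{and}\qquad\rho\,(1+\tau\|\beta^*\|_2^2)\le c',
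\]
then with probability at least $1-\delta$ the point $\bo$ is the only stationary point in $\R^p$.
\end{theorem}

A bounded example is $x=U_1+U_2+U_3$, with the $U_j$ independent and uniform on $[-1,1]^p$. The marginals of $U_1$ and $x$ are symmetric and log-concave with fixed variance, which gives the density bounds. If $f$ is the density of $U_1^\top w$, then $q_{v,w}(t)=3\E[(U_1^\top v)(f*f)(t-U_1^\top w)]$, and $f*f$ is $2\|f\|_\infty^2$-Lipschitz.

Several ingredients of the proofs are known. Theorem~\ref{th_fixed} uses the usual contraction argument for Lipschitz losses \cite{vdg}. Bounding the support through the optimality conditions goes back to \cite{brt}, and it is combined with uniform entropy bounds in \cite{bc}. The passage from sparsity to local uniqueness follows \cite{mbm}. The new step concerns points far from $\beta^*$. We show that every distant stationary point lies close to the path $b_t$, at a value of $t$ determined by its distance from $\beta^*$. This reduces the existence of such points to a scalar condition.

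\section{Majorization--Minimization Algorithm}\label{sc_alg}

\subsection{Algorithm development}

We use the algorithm of \cite{mai} unchanged. With weights $v_i(\beta)=\exp(-\tau(y_i-x_i^\top\beta)^2/2)$, put
\[
Q(b\mid\beta)=L(\beta)+\langle\nabla L(\beta),b-\beta\rangle+\frac1{2n}\sum_{i=1}^nv_i(\beta)\big(x_i^\top(b-\beta)\big)^2+\lambda\|b\|_1 .
\]
This is a weighted Lasso objective plus a constant. Since $\ell_\tau(r)$ is concave in $r^2$, we have $Q(b\mid\beta)\ge F(b)$, with equality at $b=\beta$. An \emph{MM sequence} is any sequence with $\beta^{(j+1)}\in\arg\min_bQ(b\mid\beta^{(j)})$.

\subsection{Convergence analysis of the MM algorithm}

\begin{theorem}\label{th_mm}
The following statements hold on the events of the theorems named.
\begin{itemize}
\item[(a)] In the setting of Theorem~\ref{th_unique}(b) or Theorem~\ref{th_smooth}, every MM sequence converges to $\bo$, whatever its starting point.
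\item[(b)] In the setting of Theorem~\ref{th_unique}(b), let $T\ge C_\zeta(1+\|X\|_{\rm op}^2/n)F(\beta^{(0)})/\lambda^2$ be a positive integer. If $j<T$ minimizes $F(\beta^{(j)})-F(\beta^{(j+1)})$, then $\|\beta^{(j)}-\beta^*\|_2\le C\lambda\sqrt s/m$.
\item[(c)] In the setting of Theorem~\ref{th_global}(a), and for a signal of any size, an MM sequence converges to $\bo$ if $\|\beta^{(0)}-\beta^*\|_\Sigma\le c_0m/(4\sqrt\tau)$ and $\tau\lambda\|\beta^{(0)}-\beta^*\|_1\le cm^3$.
\end{itemize}
\end{theorem}

An MM sequence can remain at any stationary point. For Gaussian designs, $\tau^{3/2}\lambda\Gamma=1$ is therefore also the exact threshold for convergence from every start. Part (c) shows that a good start still gives an accurate estimate when the global minimizer has collapsed.

\section{Discussion and Conclusion}\label{sc_conc}

A bounded loss offers at most $1/\tau$ in return for a good fit, while the penalty grows with the signal. Theorem~\ref{th_global} identifies where the penalty wins in value. Theorem~\ref{th_unique} identifies where it wins in slope, which happens at much weaker signals. Between these thresholds the estimator is accurate, but the initialization matters. Beyond them, a warm-started local solution is preferable to the global one.

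The results have limits. The exact uniqueness threshold is proved only for Gaussian designs, and the random-design results assume a well-conditioned covariance. The constants $A$ and $c_\zeta$ are not computed. The condition $\rho\le cm^3$ is not optimized, so we claim no advantage over \cite{dorsi} when very few errors are small. Finally, the errors are independent of the covariates, whereas \cite{zmsx,hns} allow some dependent contamination.

\appendix
\section{Proof}\label{sc_proofs}

Multiplying $y$, $\beta$ and $\lambda$ by $\sqrt\tau$ reduces every statement to $\tau=1$, so that $\rho=\lambda\sqrt s$. Write $\ell=\ell_1$ and $\psi=\ell'$. Then $0\le\ell\le1$, $|\psi|\le1$, $|\psi'|\le1$ and $|\psi''|\le2$. For a vector $\beta$, put $\Delta=\beta-\beta^*$ and $R=\|\Delta\|_\Sigma$. Let $\bar L=\E L$ and
\[
M(u)=\E\psi(u-\eps),\qquad
\Xi=\nabla L-\nabla\bar L,\qquad
Z(\Delta)=(L-\bar L)(\beta)-(L-\bar L)(\beta^*).
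\]
Finally, let $\|\xi\|_{(k)}=\max_{|J|\le k}\|\xi_J\|_2$. We use two standard tools.

\medskip\noindent\emph{Contraction.}
Let $W=n^{-1}\sum_i\sigma_ix_i$, with independent random signs $\sigma_i$. Symmetrization and the contraction inequality with an offset \cite{mz} give, for any bounded set $\mathcal K$ and bounded deterministic function $b$,
\begin{equation}\label{eq_contr}
\E\sup_{\Delta\in\mathcal K}\{\pm Z(\Delta)-2b(\Delta)\}\le2\,\E\sup_{\Delta\in\mathcal K}\{\langle W,\Delta\rangle-b(\Delta)\}.
\end{equation}

\noindent\emph{Uniform entropy.}
Consider a separable class of functions with envelope $\Phi$. Suppose that, for every finitely supported probability measure $Q$ and every $t\in(0,1)$, its $L_2(Q)$ covering number at radius $t\|\Phi\|_{L_2(Q)}$ is at most $(C/t)^{Ck}$. Let $V$ be the largest absolute difference between an empirical mean and its expectation over the class. Then $\E V\le C\|\Phi\|_{L_2}\sqrt{k/n}$ \cite[Theorem~2.14.1]{vw}. The $i$th Doob martingale difference of $V$ is at most $(\Phi_i+\E\Phi)/n$ in size. Hence, for $D\ge k$, each of the bounds
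\begin{equation}\label{eq_vc}
V\le C\|\Phi\|_{\psi_2}\sqrt{D/n},\qquad V\le C\|\Phi\|_{\psi_1}\big(\sqrt{D/n}+D/n\big)
\end{equation}
holds with probability at least $1-e^{-D}$. Here $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ are the sub-Gaussian and sub-exponential norms. If $\Phi$ is a constant $B$ and all second moments are at most $\sigma^2\le B^2$, then \cite[Corollary~5.1]{cck} and Bousquet's inequality \cite{bou} give, with the same probability,
\begin{equation}\label{eq_vclocal}
V\le C\sigma\sqrt{D\log(eB/\sigma)/n}+CBD\log(eB/\sigma)/n .
\end{equation}

\subsection{The noise conditions and fixed designs}

\begin{proof}[\bf Proof of Proposition \ref{pr_counter}]
In the notation of \cite{mai}, take $\tau=K=s=1$, $p=n+1$, $x_i=\beta^*=e_1$, $c=0.9$ and $r=0.45$. Then $K\sqrt s\,r\le c/2$, and the restricted eigenvalue condition holds with constant $1/10$. Let $\eps=0$ with probability $0.01$, and let $\eps=\pm a$ with probability $0.495$ each, where $a=\sqrt{1.02}$. All assumptions hold, and the prescribed $\lambda$ and the claimed bound tend to zero.

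With $q=0.99e^{-0.51}>0.59$, we have
\[
\Upsilon(u):=\E e^{-(\eps-u)^2/2}=e^{-u^2/2}\big(0.01+q\cosh(au)\big),\qquad\Upsilon''(0)=0.02q-0.01>0 .
\]
So $0$ does not maximize $\Upsilon$. A positive critical point satisfies $u\le a\tanh(au)$. This fails for $u\ge0.4$, because $\tanh(z)/z$ decreases and $1.02\tanh(0.4)/0.4<1$. The maximizers of $\Upsilon$ therefore form a compact subset of $\{0<|u|<0.4\}$.

Every global minimizer of $F$ has the form $(1+\widehat u)e_1$. The empirical version of $\Upsilon$ converges uniformly on $\R$, since the noise has three atoms. As $\lambda\to0$, it follows that $\Upsilon(\widehat u)\to\max\Upsilon$ in probability, uniformly over global minimizers. Since $\Upsilon$ vanishes at infinity, $\widehat u$ approaches the set of maximizers.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{pr_noise}]
By Khintchine's representation \cite{dj}, a symmetric unimodal $\eps$ has the law of $TU$, where $T\ge0$ is independent of $U\sim{\rm Unif}[-1,1]$. Integrating over $U$ gives
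\begin{equation}\label{eq_unimodal}
M(u)=\E\Big[e^{-(T^2+u^2)/2}\,\frac{\sinh(Tu)}{T}\Big],\qquad m=\E e^{-T^2/2},\qquad uM(u)\ge m\,u\psi(u).
\end{equation}
Since $\E\ell(\eps-u)-\E\ell(\eps)=\int_0^uM$, we get $\mu\ge m$. Letting $u\to0$ gives equality.

Next, $\psi'\ge\frac34e^{-1/8}>0.66$ on $[-\frac12,\frac12]$, and $\psi'\ge-1$ everywhere. Thus $m_{\tau'}\ge0.66\cdot\frac23-\frac13>0.1$. For symmetric noise, $\E\ell(\eps-u)-\E\ell(\eps)$ is the expectation of
\[
d_\eps(u)=e^{-\eps^2/2}\big(1-e^{-u^2/2}\cosh(\eps u)\big)=\E_N\big[\cos(N\eps)(1-\cos(Nu))\big],\qquad N\sim N(0,1).
\]
The second form gives $d_\eps\ge-\ell$. For $|\eps|\le\frac12$, the first gives $d_\eps(u)\ge e^{-1/8}(1-e^{-3u^2/8})\ge0.66\,\ell(u)$. Hence $\mu>0.1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th_fixed}]\mbox{}

\noindent{\it Step A --- Stochastic bound.}
By \eqref{eq_contr} with $b=0$ and the bounded differences inequality, with probability at least $1-e^{-D}$,
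\[
\sup_{\|\Delta\|_1\le t}\{-Z(\Delta)\}\le CtK\sqrt{(\log(2p)+D)/n}.
\]
Apply this on a dyadic grid that covers $[\lambda/K^2,4/\lambda]$. The grid has at most $Cp$ points, because $K^2/\lambda^2\le n<p$. For $\|\Delta\|_1\ge4/\lambda$, use $|Z|\le2$. If $A$ is large, then with probability at least $1-\delta$ we have $-Z(\Delta)\le\lambda\|\Delta\|_1/2$ whenever $\|\Delta\|_1\ge\lambda/K^2$. Smaller $\Delta$ already satisfy the conclusion, since $\mu\phi\le K^2$.

\noindent{\it Step B --- Localization and rate.}
For a global minimizer, $F(\beta)\le F(\beta^*)$ now gives
\[
\frac\mu n\sum_i\ell(x_i^\top\Delta)\le\frac\lambda2\|\Delta\|_1+\lambda\big(\|\beta^*\|_1-\|\beta\|_1\big)
\le\min\Big\{2\lambda\|\beta^*\|_1,\ \frac{3\lambda}2\|\Delta_S\|_1-\frac\lambda2\|\Delta_{S^c}\|_1\Big\}.
\]
So $\Delta$ is in the cone, and $\|\Delta\|_1\le4\sqrt s\|\Delta\|_2$. Put $U=K\|\Delta\|_1$. For $|u|\le U$ we have $\ell(u)\ge\frac13u^2\min(1,U^{-2})$. If $U>1$, the left side is therefore at least $\mu\phi/(48K^2s)>2\lambda\|\beta^*\|_1$, a contradiction. Hence $U\le1$ and $\mu\phi\|\Delta\|_2^2/3\le\frac32\lambda\sqrt s\|\Delta\|_2$. Both bounds follow.
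\end{proof}

\subsection{Two lemmas for random designs}

Assumption~\ref{as_design}(b) is now in force. It implies $\|\Delta\|_2/\kappa\le R\le\kappa\|\Delta\|_2$ and $\|\Sigma\Delta\|_2\le\kappa R$. The density bound gives
\begin{equation}\label{eq_far}
\E\psi(y-x^\top\beta)^2\le C/R,\qquad\bar L(\beta)\ge1-C/R,\qquad\|\nabla\bar L(\beta)\|_2\le C/\sqrt R .
\end{equation}
Let $k_0\in\{1,s\}$ be such that $\lambda\ge A\lambda_{k_0}$, and note that $\lambda_1\ge\lambda_s$. We take $k_0=1$ for Theorems~\ref{th_unique} and \ref{th_smooth}. Put $k_1=\lceil1200\kappa^4s\rceil$.

\begin{lemma}\label{le_event}
Fix $\gamma>0$ and $\bar r\ge1$. Let $A$ be large and $\rho\le1$. There are $r_\gamma,c_\gamma>0$, depending only on $\gamma$ and $\kappa$, such that the following hold with probability at least $1-\delta$. The constant $C$ does not depend on $A$.
\begin{itemize}
\item[(a)] If $k\ge k_0$ and $\|\beta\|_0\le k$, then $\|\Xi(\beta)\|_{(k)}+|L(\beta)-\bar L(\beta)|\le(C/A)\lambda\sqrt k$.
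\item[(b)] If also $k\le k_1$, $R\ge r_\gamma$ and $\rho\le c_\gamma$, then $\|\Xi(\beta)\|_{(k)}\le\gamma\lambda\sqrt k$.
\item[(c)] For all $k_1$-sparse unit vectors $v$ and all $I\subseteq\{1,\dots,n\}$,
\[
\frac1n\sum_{i=1}^n\psi'(\eps_i)(x_i^\top v)^2\ge\frac m{\kappa^2}-C\rho,\qquad
\frac1n\sum_{i\in I}(x_i^\top v)^2\le C\Big(\sqrt{|I|/n}+\rho^2\Big).
\]
\item[(d)] If $r\in\{1,\bar r\}$ and $R\le r$, then $|Z(\Delta)|\le\lambda\|\Delta\|_1/2+Cr\rho$.
\end{itemize}
\end{lemma}

\begin{proof}
It suffices to treat $k\le p$. Put $D_k=k\log(ep/k)+\log(2/\delta)$. For $k\ge k_0$ we have $\sqrt{D_k/n}\le\lambda\sqrt k/A$. We allow failure probability $\delta/4$ for each part.

(a) Fix sets $J,J'$ of size $k$, and a vector $v$ in a $\frac12$-net of the unit sphere of $\R^{J'}$. Each of $\psi$ and $\ell$ is a difference of two bounded monotone functions. The functions $y-x^\top\beta$ with $\beta\in\R^J$ lie in a vector space of dimension $k+1$. By \cite[Theorem~2.6.7, Lemmas~2.6.15 and 2.6.18]{vw}, the classes
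\[
\{\psi(y-x^\top\beta)\,x^\top v:\beta\in\R^J\},\qquad\{\ell(y-x^\top\beta):\beta\in\R^J\}
\]
satisfy the entropy condition, with envelopes $|x^\top v|$ and $1$. No bound on $\beta$ is needed. There are at most $(ep/k)^{2k}5^k$ triples $(J,J',v)$. Apply the first bound in \eqref{eq_vc} with $D=CD_k$, and sum the failure probabilities over the triples and over $k$.

(b) Use the same union bound, restricted to $R\ge r$ for a large $r$. Split the factor $x^\top v$ according to whether $|x^\top v|\le B$, where $B\ge1$. The bounded part has second moment at most $CB^2/r$ by \eqref{eq_far}, so \eqref{eq_vclocal} applies. The other part has an envelope at most $(x^\top v)^2/B$, so the second bound in \eqref{eq_vc} applies. Since $\lambda\sqrt k\le C\rho$, we obtain
\[
\|\Xi(\beta)\|_{(k)}\le C\Big(B\sqrt{\frac{\log r}r}+B\rho\log r+\frac1B\Big)\lambda\sqrt k .
\]
Choose $B$, then $r=r_\gamma$, and then $c_\gamma$.

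(c) Take a $\frac14$-net on each support of size $\min(k_1,p)$. The logarithm of the total number of net points, plus $\log(2/\delta)$, is at most $Cn\rho^2$. The first quadratic form has mean $m\|v\|_\Sigma^2$ and sub-exponential summands, so Bernstein's inequality gives the first claim. For fixed $I$ and $v$, Markov's inequality gives $\sum_{i\in I}(x_i^\top v)^2\le\kappa^2(|I|+D)$ with probability at least $1-e^{-D}$. Take $D=Cn\rho^2+2|I|\log(en/|I|)$, sum over $I$ and the nets, and use $q\log(e/q)\le2\sqrt q$.

(d) By \eqref{eq_contr}, the expectation of $\sup_{R\le r}\{\pm Z(\Delta)-\lambda\|\Delta\|_1/2\}$ is at most
\[
2\kappa r\Big(\sum_{j=1}^p\E(|W_j|-\lambda/4)_+^2\Big)^{1/2}\le Cr\sqrt{pe^{-cn\lambda^2}/n}\le Cr\sqrt{s/n}\le Cr\rho .
\]
Here we used that $\sqrt nW_j$ is sub-Gaussian and that $n\lambda^2\ge A^2\log(ep/s)$. One observation changes the supremum by at most $2/n$. The bounded differences inequality adds $C\sqrt{\log(2/\delta)/n}\le C\rho$.
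\end{proof}

The second lemma is deterministic.

\begin{lemma}\label{le_kkt}
Let $k=\|\beta\|_0$ and $z\in\partial\|\beta\|_1$. Suppose that, for some $\gamma\le\frac14$,
\[
G+\xi+\lambda z=0,\qquad\|\xi\|_{(j)}\le\gamma\lambda\sqrt j\quad\text{for all }j\ge\max(k,k_0),
\]
and that $G=0$ if $\Delta=0$.
\begin{itemize}
\item[(a)] If $k\ge k_0$, then $\lambda\sqrt k\le2\|G\|_2$.
\item[(b)] If $\langle G,\Delta\rangle\ge\theta\|G\|_2\|\Delta\|_2$ with $4\gamma\le\theta\le1$, then $\|G\|_2\le3\rho/\theta$ and $k\le36s/\theta^2$.
\item[(c)] Let $k_0=1$, $G=\alpha\Sigma\Delta$ with $\alpha>0$, and $t=\lambda/\alpha$. If $\|\xi\|_{(j)}\le\gamma'\lambda\sqrt j$ for $\max(k,1)\le j\le k+\kappa^4s$, then $|R-R_t|\le2\kappa^2\gamma'(R+R_t)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Restricting the equation to the support of $\beta$ gives $\lambda\sqrt k\le\|G\|_2+\gamma\lambda\sqrt k$.

(b) We may assume $\Delta\ne0$. By (a), $\lambda\sqrt{k+s}\le2\|G\|_2+2\rho$ in all cases. The vector $\Delta$ is $(k+s)$-sparse, and $\langle z,\Delta\rangle\ge\|\beta\|_1-\|\beta^*\|_1\ge-\sqrt s\|\Delta\|_2$. Taking the inner product of the equation with $\Delta$ gives
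\[
\theta\|G\|_2\le\rho+\gamma(2\|G\|_2+2\rho)\le\tfrac32\rho+\tfrac\theta2\|G\|_2 .
\]
This bounds $\|G\|_2$, and (a) then bounds $k$.

(c) The point $b_t$ satisfies $\Sigma(b_t-\beta^*)+tz_t=0$ with $z_t\in\partial\|b_t\|_1$. Let $k'=\|b_t\|_0$. The two arguments above, without the perturbation, give $t\sqrt{k'}\le\kappa R_t$ and $R_t\le\kappa t\sqrt s$. Hence $k'\le\kappa^4s$. By (a), $t\sqrt k\le2\kappa R$. The vector $d=\beta-b_t$ is $(k+k')$-sparse and satisfies
\[
\Sigma d+\xi/\alpha+t(z-z_t)=0,\qquad\langle z-z_t,d\rangle\ge0 .
\]
Taking the inner product with $d$ gives $\|d\|_\Sigma\le\kappa\gamma't\sqrt{k+k'}\le2\kappa^2\gamma'(R+R_t)$. Finally, $|R-R_t|\le\|d\|_\Sigma$.
\end{proof}

Set $\theta_0=1/(4\kappa^2)$ and $\gamma_0=\theta_0/4$. Fix $A$ so that $C/A\le\gamma_0/2$ in Lemma~\ref{le_event}(a). The remaining arguments take place on the event of that lemma.

\subsection{The thresholds and the algorithm}

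\begin{proof}[\bf Proof of Theorem \ref{th_global}]\mbox{}

\noindent{\it Step A --- Local expansion.}
We have $\nabla\bar L(\beta)=\E[M(x^\top\Delta)x]$, $\E x=0$ and $|M(u)-M(0)-mu|\le u^2$. Therefore $\|\nabla\bar L(\beta)-m\Sigma\Delta\|_2\le CR^2$. Put $r_0=c_0m\le1$, with $c_0$ small enough that this error is at most $mR/(2\kappa)$ for $R\le r_0$. On that ball,
\begin{equation}\label{eq_local}
\tfrac12mR^2\le\langle\nabla\bar L(\beta),\Delta\rangle\le\tfrac32mR^2,\qquad
\tfrac14mR^2\le\bar L(\beta)-\bar L(\beta^*)\le mR^2 .
\end{equation}

\noindent{\it Step B --- Existence and rate.}
Let $\beta$ be a stationary point in the ball, or a minimizer of $F$ over the ball. In both cases $\nabla L(\beta)+\nu\Sigma\Delta+\lambda z=0$ for some $\nu\ge0$ and $z\in\partial\|\beta\|_1$. The vector $G=\nabla\bar L(\beta)+\nu\Sigma\Delta$ satisfies
\[
\langle G,\Delta\rangle\ge(m+\nu)R^2/2,\qquad\|G\|_2\le2\kappa(m+\nu)R .
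\]
Lemma~\ref{le_kkt}(b) applies with $\theta=\theta_0$ and $\xi=\Xi(\beta)$. It gives $\|\beta\|_0\le576\kappa^4s$ and $R\le R_*:=C\rho/m$. The $\ell_1$ bound follows from sparsity. Since $\rho\le cm^3$, we have $R_*<r_0$. So the minimizer over the ball is interior, and it is a local minimizer of $F$.

\noindent{\it Step C --- Uniqueness in the ball.}
Suppose that $\beta\ne\beta'$ are stationary points in the ball, and let $v=(\beta-\beta')/\|\beta-\beta'\|_2$. For $b$ on the segment between them, put $u_i=x_i^\top(b-\beta^*)$. Both $v$ and $b-\beta^*$ are $k_1$-sparse. By Lemma~\ref{le_event}(c), $n^{-1}\sum_iu_i^2\le CR_*^2$, so the set $I=\{i:|u_i|>\sqrt{R_*}\}$ has $|I|\le CnR_*$. Now $|\psi'(\eps_i-u_i)-\psi'(\eps_i)|\le2\min(1,|u_i|)$. Summing separately over $I$ and its complement, Lemma~\ref{le_event}(c) yields
\[
v^\top\nabla^2L(b)\,v\ge m/\kappa^2-C\rho-C\sqrt{R_*}>0 ,
\]
again because $\rho\le cm^3$. Thus $\langle\nabla L(\beta)-\nabla L(\beta'),v\rangle>0$. Stationarity and monotonicity of the subdifferential make this quantity nonpositive. This contradiction proves (a).

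\noindent{\it Step D --- Distant stationary points.}
Let $\beta$ be stationary with $R\ge1$, and put $k=\max(\|\beta\|_0,s)$. Lemma~\ref{le_kkt}(a) and \eqref{eq_far} give $\lambda\sqrt k\le CR^{-1/2}+\rho$. Lemma~\ref{le_event}(a) and \eqref{eq_far} then give $L(\beta)\ge1-C(R^{-1/2}+\rho)$. Choose $\bar r$ large and $c_\zeta$ small, so that
\begin{equation}\label{eq_value}
L(\beta)\ge1-\zeta g/2\qquad\text{for every stationary point with }R>\bar r .
\end{equation}

\noindent{\it Step E --- Intermediate distances.}
There is $c_1>0$, depending on $\kappa$ and the noise, with $\bar L(\beta)-\bar L(\beta^*)\ge c_1\min(R^2,1)$. Under Assumption~\ref{as_noise}(i), the left side is at least $\mu\E\ell(x^\top\Delta)$, and $|x^\top\Delta|\ge\|\Delta\|_2/(4\kappa)$ with probability at least $\frac12$. In the Gaussian case with Assumption~\ref{as_noise}(ii), integrate the identity \eqref{eq_stein} below along the ray from $\beta^*$. Also $\|\beta\|_1-\|\beta^*\|_1\ge\|\Delta\|_1-2\sqrt s\|\Delta\|_2$. So Lemma~\ref{le_event}(d) gives
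\begin{equation}\label{eq_mid}
F(\beta)-F(\beta^*)\ge c_1\min(R^2,1)-C\bar r\rho\qquad\text{for }R\le\bar r .
\end{equation}
For small $c_\zeta$ this is positive when $r_0\le R\le\bar r$. Every global minimizer is therefore either $\bo$ or a point covered by \eqref{eq_value}.

\noindent{\it Step F --- Comparison of values.}
By Lemma~\ref{le_event}(a), $|L(\beta^*)-(1-g)|\le\rho$. In case (b), $F(\beta^*)\le1-\zeta g+\rho<1-\zeta g/2$. This excludes the points in \eqref{eq_value}. In case (c), \eqref{eq_mid} gives $F(\bo)\ge1+\zeta g-C\bar r\rho>1\ge F(0)$. Every global minimizer then satisfies \eqref{eq_value}, and
\[
\lambda\|\widehat\beta\|_1\le F(0)-L(\widehat\beta)\le\zeta g/2\le\zeta\lambda\|\beta^*\|_1 .\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th_unique}]
Take $\gamma=\zeta/(100\kappa^2)\le\gamma_0/2$ in Lemma~\ref{le_event}.

\noindent{\it Step A --- The population gradient.}
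Let $N\sim N(0,1)$ be independent of $\eps$, and put $H=\sqrt{1+R^2}$. Then $\E e^{-(u-RN)^2/2}=H^{-1}e^{-u^2/(2H^2)}$. Differentiating twice in $u$ and using Gaussian integration by parts gives
\begin{equation}\label{eq_stein}
\nabla\bar L(\beta)=a(R)\Sigma\Delta,\qquad a(R)=\E\psi'(\eps-RN)=H^{-3}m_{1/H^2}.
\end{equation}
The map $\tau'\mapsto m_{\tau'}$ is continuous, is at most $1$, and tends to $1$ as $\tau'\to0$. By Assumption~\ref{as_noise}(ii), its infimum $\underline m$ over $(0,1]$ is positive. Hence
\begin{equation}\label{eq_a}
a(R)R\ge2^{-3/2}\,\underline m\min(R,R^{-2}),\qquad a(R)R^3\le1,\qquad\lim_{R\to\infty}a(R)R^3=1 .
\end{equation}

\noindent{\it Step B --- Sparsity and separation.}
For later use we allow approximate stationarity:
\begin{equation}\label{eq_approx}
\nabla L(\beta)+e+\lambda z=0,\qquad z\in\partial\|\beta\|_1,\qquad\|e\|_2\le\gamma\lambda .
\end{equation}
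Apply Lemma~\ref{le_kkt}(b) with $G=a(R)\Sigma\Delta$, $\xi=\Xi(\beta)+e$, and constants $\gamma_0,\theta_0$. It gives $\|\beta\|_0\le576\kappa^4s$ and $a(R)R\le C\rho$. By \eqref{eq_a}, for small $c_\zeta$, either $R\le r_0$ or $R\ge c\sqrt{\underline m/\rho}$. In the first case \eqref{eq_local} gives $R\le C\rho/m$. Together with Theorem~\ref{th_global}(a), this proves (a).

\noindent{\it Step C --- No distant point below the threshold.}
Suppose that \eqref{eq_approx} holds with $R\ge c\sqrt{\underline m/\rho}$. For small $c_\zeta$ we have $R\ge r_\gamma$, $\rho\le c_\gamma$ and $a(R)R^3\ge1-\zeta/2$. By Lemma~\ref{le_event}(b), Lemma~\ref{le_kkt}(c) applies with $\gamma'=2\gamma$ and $t=\lambda/a(R)$. It gives $R_t\ge(1-8\kappa^2\gamma)R=(1-0.08\zeta)R$. Therefore
\[
\lambda\Gamma\ge\frac{\lambda R_t^3}t\ge(1-0.08\zeta)^3a(R)R^3>1-\zeta .
\]
This contradicts the hypothesis of (b), and so proves (b).

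\noindent{\it Step D --- A distant local minimizer above the threshold.}
Choose $t_0$ with $\lambda R_{t_0}^3\ge(1+\zeta/2)t_0$. Since $R_{t_0}\le\kappa t_0\sqrt s$, we have $R_{t_0}^2\ge1/(\kappa\rho)$. Put
\[
r_1=(1-\zeta/12)R_{t_0},\qquad t_1=\lambda/a(r_1).
\]
By \eqref{eq_a}, $t_1\ge\lambda r_1^3\ge(1-\zeta/4)(1+\zeta/2)t_0\ge t_0$. Comparing the objectives in \eqref{eq_gamma} at two values of $t$ shows that $R_t$ is nondecreasing. Hence $R_{t_1}\ge R_{t_0}$.

We now modify $F$ inside the ball of radius $r_1$. Define
\[
\widetilde F(\beta)=F(\beta)+\int_{\min(R,r_1)}^{r_1}\big(a(r)-a(r_1)\big)\,r\,dr .
\]
The added term is bounded and continuously differentiable in $\beta$. Its gradient is $(a(r_1)-a(R))\Sigma\Delta$ for $R\le r_1$, and the term vanishes for $R\ge r_1$. The function $\widetilde F$ is coercive, so it has a global minimizer $\beta$.

Suppose that this minimizer has $R\le r_1$. Then $a(r_1)\Sigma\Delta+\Xi(\beta)+\lambda z=0$ for some $z\in\partial\|\beta\|_1$. Lemma~\ref{le_kkt}(b) gives $\|\beta\|_0\le576\kappa^4s$. Lemma~\ref{le_kkt}(c) with $\gamma'=\gamma_0$ gives $R\ge R_{t_1}/2\ge(4\kappa\rho)^{-1/2}\ge r_\gamma$. By Lemma~\ref{le_event}(b), we may now apply Lemma~\ref{le_kkt}(c) again with $\gamma'=\gamma$. This gives $R\ge(1-0.04\zeta)R_{t_1}>r_1$, a contradiction.

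So $R>r_1$, and $\widetilde F=F$ near $\beta$. Thus $\beta$ is a local minimizer of $F$. It differs from $\bo$ because $r_1>r_0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th_smooth}]
Put $G=\nabla\bar L(\beta)$, $d=\|\Delta\|_2>0$ and $w=\Delta/d$. Since $M$ is $1$-Lipschitz and $\E x=0$, we have $\|G\|_2\le Cd$. Since $\int\psi=0$, every unit vector $v$ satisfies
\[
|\langle G,v\rangle|=\Big|\E\int\psi(td-\eps)\big(q_{v,w}(t)-q_{v,w}(\eps/d)\big)\,{\rm d}t\Big|\le C/d^2 .
\]
By \eqref{eq_unimodal} and the lower bound on $f_w$,
\[
\langle G,\Delta\rangle\ge m\,\E\big[(x^\top\Delta)^2e^{-(x^\top\Delta)^2/2}\big]\ge cm\min(d^2,1/d).
\]
So the angle condition of Lemma~\ref{le_kkt}(b) holds everywhere, with $\theta=cm\le1$. Choose $A'\ge A$ so that the factor in Lemma~\ref{le_event}(a) is at most $\theta/4$. Every stationary point then satisfies $\min(d,d^{-2})\le C\rho/m^2$.

For small $c'$, such a point either has $R\le r_0$, and so equals $\bo$, or has $\|\beta^*\|_2\le\theta d/5$. In the second case $\beta\ne0$ and $\|\beta\|_2\le6d/5$, so
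\[
\langle G,\beta\rangle\ge\|G\|_2(\theta d-\|\beta^*\|_2)\ge\tfrac{2\theta}3\|G\|_2\|\beta\|_2 .
\]
Lemma~\ref{le_kkt}(a) gives $|\langle\Xi(\beta),\beta\rangle|\le\frac\theta2\|G\|_2\|\beta\|_2$. Hence $\langle\nabla L(\beta),\beta\rangle+\lambda\|\beta\|_1>0$, which contradicts stationarity.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th_mm}]
(a) The first part of the argument is standard \cite{rhl}. The values $F(\beta^{(j)})$ are nonincreasing and $F$ is coercive, so the sequence is bounded. Let $\bar\beta$ be a cluster point. For all $b$ and $j$ we have $F(\bar\beta)\le F(\beta^{(j+1)})\le Q(b\mid\beta^{(j)})$. Passing to the limit shows that $\bar\beta$ minimizes $Q(\cdot\mid\bar\beta)$, so $\bar\beta$ is stationary. The only stationary point is $\bo$, and the sequence converges to it.

(b) Let $\beta=\beta^{(j)}$ and $\Lambda=1+\|X\|_{\rm op}^2/n$. The decrease at step $j$ is at most $F(\beta^{(0)})/T$. Let $\beta'$ minimize
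\[
b\mapsto L(\beta)+\langle\nabla L(\beta),b-\beta\rangle+\tfrac\Lambda2\|b-\beta\|_2^2+\lambda\|b\|_1 .
\]
This function is $\Lambda$-strongly convex, dominates $Q(\cdot\mid\beta)$, and equals $F(\beta)$ at $\beta$. Hence $\frac\Lambda2\|\beta'-\beta\|_2^2\le F(\beta^{(0)})/T$. Since $\nabla L$ is $\Lambda$-Lipschitz, $\beta'$ satisfies the equation in \eqref{eq_approx} with
\[
\|e\|_2\le2\Lambda\|\beta'-\beta\|_2\le\sqrt{8\Lambda F(\beta^{(0)})/T}\le\gamma\lambda ,
\]
provided $C_\zeta\ge8/\gamma^2$. Steps B and C in the proof of Theorem~\ref{th_unique} give $\|\beta'-\beta^*\|_2\le C\rho/m$. Also $\|\beta'-\beta\|_2\le\lambda$, and the claim follows.

(c) We use the capture property of convex majorizers \cite{jf}. On the segment from $\beta^{(j)}$ to $\beta^{(j+1)}$, convexity gives $F\le Q(\cdot\mid\beta^{(j)})\le F(\beta^{(j)})\le F(\beta^{(0)})$. By \eqref{eq_local} and Lemma~\ref{le_event}(d) with $r=1$,
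\[
\min_{R=r_0}F(\beta)-F(\beta^*)\ge\frac{mr_0^2}4-C\rho,\qquad
F(\beta^{(0)})-F(\beta^*)\le\frac{mr_0^2}{16}+2\lambda\|\beta^{(0)}-\beta^*\|_1+C\rho .
\]
Since $mr_0^2=c_0^2m^3$, the first bound exceeds the second when $c$ is small. So no segment meets the sphere $R=r_0$, and the sequence stays in the ball. Its cluster points are stationary, as in (a). By Theorem~\ref{th_global}(a), they all equal $\bo$.
\end{proof}

\end{document}
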